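# The trade-off between running time and approximation ratio for the Multiple-Choice Multidimensional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Leung, Lee and Pinedo gave a fast approximate binary search algorithm with ratio about $2d+1$ for the Multiple-Choice Multidimensional Knapsack Problem with $d$ constraints. We study the best ratio that a fast algorithm can have. Let $I$ be the length of the input, with all numbers in binary. For fixed $d\ge4$ and $0\le\eta\le1$, we give a deterministic algorithm with running time $I^{1+\eta}(\log I)^{O(1)}$ and ratio
$$O\left(\frac{d}{\log d}\,\min\left\{\log\frac2\eta,\ \log\log d\right\}\right).$$
Assuming Gap-ETH, and that Max-4-SAT on $N$ variables requires time $2^{(1-o(1))N}$, this ratio is optimal up to an absolute constant for all such $\eta$ and all large $d$. Under these hypotheses the best ratio is thus $\Theta(d\log\log d/\log d)$ in near-linear time, and $\Theta_C(d/\log d)$ in time $O(I^C)$ for every fixed $C>1$.

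**Keywords.** Multiple-choice multidimensional knapsack, approximate binary search, worst-case ratio, fine-grained complexity.

**Mathematics Subject Classification.** 68Q25, 68W25, 90C27.

## 1. Introduction

An instance of the Multiple-Choice Multidimensional Knapsack Problem (MMKP) has $n$ items, divided into classes $N_1,\dots,N_m$, and $d$ resources with positive integer capacities $b_1,\dots,b_d$. Item $u$ has a nonnegative integer profit $c(u)$ and nonnegative integer weights $a_h(u)\le b_h$. The problem is
$$\begin{aligned}
\text{maximize}\quad&\sum_u c(u)x_u\\
\text{subject to}\quad&\sum_u a_h(u)x_u\le b_h,&&h=1,\dots,d,\\
&\sum_{u\in N_i}x_u\le1,&&i=1,\dots,m,\\
&x_u\in\{0,1\}.
\end{aligned}$$
We write $f^*$ for the optimum and $w_h(u)=a_h(u)/b_h$ for the relative weights. An algorithm has ratio $r$ if it always finds a solution of profit at least $f^*/r$. Singleton classes give the ordinary multidimensional knapsack problem.

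For $d=1$, Gens and Levner [11] obtained ratio 5 by approximate binary search. He, Leung, Lee and Pinedo [13] lowered this to $3+\varepsilon$ and obtained $2d+1+\varepsilon$ in dimension $d$. For fixed $d$ and $\varepsilon$ their method takes $O(n\log m)$ arithmetic operations. Its purpose is to give a guarantee at a much lower cost than an approximation scheme.

Approximation schemes for fixed $d$ were given by Frieze and Clarke [9] and Caprara *et al.* [4], and for the MMKP by Patt-Shamir and Rawitz [15]. Bringmann, Kulik and Węgrzycki [3] recently found a faster scheme for the ordinary problem. In all of these the exponent of the running time grows with $d$.

For an exponent independent of $d$ and weights of arbitrary size, the best published ratios known to us are linear in $d$. Doron-Arad, Kulik and Manurangsi [7] proved a lower bound of $\Omega(\sqrt d)$ in this setting under Gap-ETH. They also attained ratio $O(\sqrt d)$ for the ordinary problem, but with a term $(d\log W)^{O(d^2)}$ in the running time, where $W$ is the largest capacity.

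We determine the order of the best ratio as a function of both $d$ and the exponent. Time is measured on a word RAM in terms of the length $I$ of the binary input. Logarithms are to base 2. For $d\ge4$ and $0\le\eta\le1$, put
$$\rho(d,\eta)=\frac{d}{\log d}\,\min\left\{\log\frac2\eta,\ \log\log d\right\},$$
where $\log(2/0)=\infty$. Our results are as follows.

- Ratio $O(\rho(d,\eta))$ is attained deterministically in time $2^{O(\log^3d)}I^{1+\eta}(\log I)^{O(1)}$ (Theorem 3.3).
- Under the Max-4-SAT hypothesis, time $I^{1+\eta+o(1)}$ forces ratio $\Omega(\rho(d,\eta))$, for all large $d$ and all $\eta$ below an absolute constant (Theorem 4.2).
- Under Gap-ETH, time $O(I^C)$ forces ratio $\Omega_C(d/\log d)$, for all $d$ large enough in terms of $C$ (Theorem 4.3).

Both hypotheses are stated in Section 4. Together, the lower bounds match the algorithm for all $0\le\eta\le1$, and they hold for the ordinary problem as well. The constants are large, so the algorithm improves on [13] only for large $d$.

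Section 2 presents a branching algorithm that finds several compatible items at once. Section 3 uses it as the test in an approximate binary search. Section 4 proves the lower bounds.

## 2. A branching algorithm

Fix an integer $t\ge1$ and a power of two $g\ge2$, and let $\ell=gt$. We look for a feasible set of $g$ items, each of which may nearly fill up to $t$ resources. For each such resource we need a threshold that separates the room left by its main user from the weights of the other items. Trying all thresholds would take time about $n^\ell$. Instead we locate them only approximately, and show that this suffices for some $g$ members of any large enough solution.

For an item $u$, let
$$L(u)=\{h:w_h(u)>1/(2g)\},\qquad D(u)=\{h:w_h(u)>1/2\}.$$
Put $\theta_h(u)=(1-w_h(u))/(2g)$ for $h\in D(u)$, and $\theta_h(u)=1/(2g)$ for $h\in L(u)\setminus D(u)$. A set $S$ of items from distinct classes is *separated* if every $u\in S$ has $|D(u)|\le t$ and $|L(u)|\le\ell$, and
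$$w_h(v)\le\theta_h(u)\qquad\text{for all distinct }u,v\in S\text{ and all }h\in L(u).$$
The sets $L(u)$, $u\in S$, are then pairwise disjoint.

A *frame* assigns to each *slot* $i=1,\dots,g$ two sets of resources $D_i\subseteq L_i$, with $|D_i|\le t$ and $|L_i|\le\ell$, such that the $L_i$ are pairwise disjoint. There are $d^{O(\ell^2)}$ frames. Item $u$ *fits* slot $i$ if $D(u)=D_i$ and $L(u)=L_i$.

**Lemma 2.1.** *Let $z_1,\dots,z_g$ belong to distinct classes, with $z_i$ fitting slot $i$ of a frame. They form a feasible set if*
$$w_h(z_i)+g\,w_h(z_j)\le1\qquad\text{for all }i\ne j\text{ and }h\in D_i.\tag{1}$$

*Proof.* If $h\in D_i$, each other item uses at most a fraction $1/g$ of the room left by $z_i$. On any remaining resource, every weight is at most $1/2$ and at most one exceeds $1/(2g)$. □

**Cells and walks.** Let $y$ be a power of two, and let $Y$ be a set of items whose size is a power of two. To *split $Y$ along $h$*, sort it by $w_h$, breaking ties by index, and cut it into $\min\{y,|Y|\}$ consecutive parts of equal size. A *cell of depth $k$ below $Y$* is obtained by $k$ successive splits, keeping one part each time.

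A *walk from $Y$* for a set $D$ of at most $t$ resources treats these resources in increasing order. It maintains a current cell, initially $Y$. In each step it splits the current cell along the current resource $h$, chooses a part $P$, and does one of two things.

- It *descends*: $P$ becomes the current cell.
- It *fixes* $\tau_h$ as the largest weight $w_h$ in the parts before $P$, or as $0$ if there are none. It then keeps the current cell and moves to the next resource.

Let $\mathcal T(Y,D)$ be the set of vectors $(\tau_h)_{h\in D}$ produced by walks with fewer than $t$ descents. Such a walk has at most $2t$ steps, so
$$|\mathcal T(Y,D)|\le(2y)^{2t}.\tag{2}$$

The following procedure works with a fixed frame, a fixed set $X$ and a fixed $y$. Each slot has a list of candidate items and a collection of upper bounds on their weights. The argument $K$ is an interval of slots, and $Y$ is a cell below $X$. The procedure returns at its first success and fails if it has none.

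**Procedure Search$(K,Y)$**

**Step 0.** If $K=\{i\}$, return a candidate of slot $i$ that meets the bounds of that slot, or fail if there is none. The candidate need not lie in $Y$.

**Step 1.** If $Y$ has depth less than $\ell-t$ below $X$, call Search$(K,Y')$ for each cell $Y'$ of depth $t$ below $Y$.

**Step 2.** Divide $K$ into halves $K_1,K_2$. For each choice of vectors $\tau^i\in\mathcal T(Y,D_i)$, $i\in K$, temporarily add the following bounds for all $i\in K$ and $h\in D_i$:
$$w_h\le1-g\tau^i_h\ \text{ for slot }i,\qquad w_h\le\tau^i_h\ \text{ for each slot in the half not containing }i.$$
Call Search$(K_1,Y)$ and Search$(K_2,Y)$. If both succeed, return the union of their answers.

The two calls in Step 2 are independent, so their costs add. The full algorithm has a parameter $0<\eta\le1$.

**Branching Algorithm BA$(g,t,\eta)$**

**Step 0.** Add dummy items of weight zero until the number of items is the next power of two, $2^\nu\ge2$. Let $J=\lceil\log_{5/4}(1+2/\eta)\rceil$ and $\lambda_0=\nu$. For $0\le j<J$ let
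$$y_j=2^{\lceil(\lambda_j+\eta\nu/2)/(5\ell)\rceil},\qquad\lambda_{j+1}=\max\{0,\ \lambda_j-\ell\log y_j\}.$$
The only *phase-$0$ cell* is the set of all items. The *phase-$(j+1)$ cells* are the cells of depth $\ell$ below phase-$j$ cells, formed with $y=y_j$. A phase-$j$ cell has $2^{\lambda_j}$ items.

**Step 1.** Number the nonempty classes by $\nu$-bit strings. Perform Step 2 for every frame, every set of at most $g$ bit positions, and every assignment of distinct patterns on these positions to the slots. The candidates of a slot are the original items that fit it and whose class has its pattern.

**Step 2.** For every $j<J$ and every phase-$j$ cell $X$, run Search$(\{1,\dots,g\},X)$ with $y=y_j$ and no initial bounds. Return the first set found.

The patterns in Step 1 are a simple form of color coding [1].

For the next two lemmas, fix a separated set $S$ with $|S|\ge(2/\eta)^{2250\ell}$. For $R\subseteq S$ let $D(R)=\bigcup_{u\in R}D(u)$. Each $h\in D(S)$ belongs to $D(u)$ for exactly one $u\in S$, its *owner*, and we write $\theta_h=\theta_h(u)$.

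In a split along $h\in D(S)$, the *critical part* is the first part containing an item with $w_h>\theta_h$, or the last part if there is no such item. The definition gives the following property.

> $(*)$ All items in the parts before the critical part have $w_h\le\theta_h$. No member of $S$ other than the owner of $h$ lies in a part after it.

A cell is *$R$-critical* if it is obtained by splitting along resources of $D(R)$ and always keeping the critical part. Such a cell is determined by the starting cell and the sequence of resources.

**Lemma 2.2.** *There are $j<J$, a phase-$j$ cell $X$, and a set $R\subseteq S\cap X$ of size $2^{90\ell}$ such that, with $y=y_j$, every $R$-critical cell of depth $\ell$ below $X$ contains fewer than $2\ell$ members of $R$.*

*Proof.* Put $M=2^{90\ell}$. Since $J\le8\log(2/\eta)$, we have $|S|\ge M^{3J+1}$. Whenever $\lambda_{j+1}>0$,
$$\lambda_{j+1}+\eta\nu/2\le\tfrac45(\lambda_j+\eta\nu/2).$$
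The choice of $J$ therefore gives $\lambda_J=0$.

Start with the phase-0 cell $X_0$. If some $S$-critical cell of depth $\ell$ below $X_j$ contains at least $M^{-3}|S\cap X_j|$ members of $S$, take it as $X_{j+1}$. This cannot continue up to $X_J$, which would be a singleton containing $M$ items. It stops at some $X=X_j$ with $j<J$. The set $S'=S\cap X$ has at least $M$ members, and every $S$-critical cell of depth $\ell$ below $X$ contains fewer than $M^{-3}|S'|$ of them.

Let $R$ consist of a uniformly random sequence of $M$ distinct members of $S'$. An $R$-critical cell of depth $\ell$ is specified by $\ell$ positions in the sequence, repetitions allowed, and one of at most $t$ resources for each. Condition on the items in these positions. Any $\ell$ other positions all hold items of the cell with probability at most $(2M^{-3})^\ell$. The probability that this happens for some specification and some $\ell$ other positions is at most
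$$(Mt)^\ell M^\ell(2M^{-3})^\ell=(2t/M)^\ell<1.$$
For any remaining outcome, each such cell contains at most $\ell+(\ell-1)$ members of $R$. □

Fix these $X$, $y$ and $R$. Let $Y$ be a cell of depth $it$ below $X$, with $0\le i<g$. We define recursively when a tuple $T$ of distinct items, whose length is a power of two, is *resolved at $Y$*. One of the following must hold.

- **(a)** $T$ has length one.
- **(b)** $i+1<g$, and $T$ is resolved at a cell of depth $t$ below $Y$.
- **(c)** Both halves of $T$ are resolved at $Y$, and each $u\in T$ has a vector $\tau\in\mathcal T(Y,D(u))$ such that $w_h(u)\le1-g\tau_h$ and $w_h(v)\le\tau_h$ for all $h\in D(u)$ and all $v$ in the other half.

These cases correspond to the three steps of Search.

**Lemma 2.3.** *Some $g$-tuple of members of $R$ is resolved at $X$.*

*Proof.* For $\gamma=2,4,\dots,g$ put
$$k_\gamma=\lceil3\sqrt{g\gamma}\,\rceil,\qquad Z_\gamma=2^{5tk_\gamma+1}.$$
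For $\gamma=1,2,4,\dots,g$ and $0\le i\le g$ put
$$B(\gamma,i)=2^{10\ell+5t(g-i)}\,Z_2Z_4\cdots Z_\gamma,$$
where the product is empty if $\gamma=1$. Since $\log Z_\gamma\le15t\sqrt{g\gamma}+6t$, summing a geometric series gives $\sum_\gamma\log Z_\gamma\le58\ell$. Hence $|R|\ge B(g,0)$, and it suffices to prove the following claim.

*If $Y$ is an $R$-critical cell of depth $it$ below $X$ with $i<g$, then every $V\subseteq R\cap Y$ with $|V|\ge B(\gamma,i)$ contains a $\gamma$-tuple resolved at $Y$.*

We use induction on $\gamma$ and, for fixed $\gamma$, downward induction on $i$. The case $\gamma=1$ is trivial. For $\gamma\ge2$ there are two cases.

*Case 1: some $R$-critical cell $Y'$ of depth $t$ below $Y$ contains at least $2^{-5t}|V|$ members of $V$.* Then $|V\cap Y'|\ge B(\gamma,i+1)\ge2\ell$, so Lemma 2.2 gives $i+1<g$. Apply the induction hypothesis to $V\cap Y'$ and use (b).

*Case 2: there is no such cell.* For distinct $u,v\in V$, consider the following walk from $Y$ for $D(u)$. It always chooses the critical part. It descends if $v$ lies in that part and fixes the threshold otherwise. Thus $v$ always lies in the current cell. We abort the walk at its $t$-th descent, if there is one.

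Let $\omega(u,v)$ be the binary word recording which steps were descents. It has length less than $2t$, so there are fewer than $4^t$ possible words. The item $u$ and the word determine the whole walk.

If the walk is aborted, then $v$ lies in an $R$-critical cell of depth $t$ below $Y$ that is determined by $u$ and the word. For each $u$, this happens for at most $4^t2^{-5t}|V|\le|V|/8$ items $v$. If the walk is not aborted, it produces a vector $\tau\in\mathcal T(Y,D(u))$, and $(*)$ gives
$$w_h(v)\le\tau_h\le\theta_h\qquad(h\in D(u)).\tag{3}$$

For at least $|V|^2/2$ ordered pairs $(u,v)$ of distinct items, neither of the two walks is aborted. Color each such pair by $(\omega(u,v),\omega(v,u))$. The most frequent color forms a loopless digraph on $V$ with at least $2^{-5t}|V|^2$ arcs.

We now apply dependent random choice; see [8]. Write $k=k_\gamma$ and $Z=Z_\gamma$. Choose $k$ vertices independently and uniformly, and let $U$ be the set of their common in-neighbors. By convexity,
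$$\mathbb E|U|\ge2^{-5tk}|V|=2|V|/Z.$$
Call a set of $\gamma/2$ vertices *bad* if it has fewer than $|V|/Z$ common out-neighbors. The expected number of bad subsets of $U$ is at most
$$|V|^{\gamma/2}Z^{-k}\le2^{45\ell\gamma-5tk^2}\le1.$$
Delete one vertex from each bad subset. For some outcome, this leaves a set $U'$ with no bad subset and with
$$|U'|\ge2|V|/Z-1\ge|V|/Z\ge B(\gamma/2,i).$$

By induction, $U'$ contains a $(\gamma/2)$-tuple $T_1$ resolved at $Y$. It has at least $|V|/Z$ common out-neighbors, and these contain a second such tuple $T_2$. The two tuples are disjoint because there are no loops.

All pairs in $T_1\times T_2$ have the same color. Hence, for each item $u$ of either tuple, a single vector $\tau$ satisfies (3) for all $v$ in the other tuple. Moreover, $\tau_h\le\theta_h$ implies $w_h(u)\le1-g\tau_h$. Thus $(T_1,T_2)$ satisfies (c). □

**Theorem 2.4.** *Suppose $(2/\eta)^\ell\le d$, and run BA$(g,t,\eta)$ on $n$ items.*

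*(i) Any set it returns is a feasible set of $g$ items.*

*(ii) It returns a set if there is a separated set of size at least $(2/\eta)^{2250\ell}$.*

*(iii) It takes time $2^{O(\log^3d)}n^{1+\eta}$, after $d^{O(1)}I(\log I)^{O(1)}$ time for preprocessing the numbers.*

*Proof.* (i) In a successful run of Search, any two slots lie in opposite halves in some execution of Step 2. The bounds added there imply (1). The patterns make the classes distinct, so Lemma 2.1 applies.

(ii) Take $X$ and a resolved tuple $T$ from Lemmas 2.2 and 2.3. The members of $T$ define a frame. Any $g$ distinct binary strings are distinguished by at most $g$ positions. Hence, for some choice in Step 1 of BA, each member of $T$ is a candidate for its slot. By induction on (a)–(c), Search$(K,Y)$ succeeds whenever a tuple of candidates for $K$ meets the current bounds and is resolved at $Y$.

(iii) First compute all sets $L(u)$ and $D(u)$. For each $h$, sort together the number $0$, the numbers $a_h(u)$, and the numbers $\lfloor(b_h-a_h(u))/g\rfloor$ for the items with $h\in D(u)$. Their total length over all $h$ is $O(I)$. All later comparisons can use their ranks.

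Step 1 of BA makes $d^{O(\ell^2)}(\nu+1)^g$ choices. For each choice, store the candidates of each slot in a range tree [2] on the at most $\ell$ coordinates in $\bigcup_iD_i$. Construction takes time $n(\nu+1)^{O(\ell)}$. Step 0 of Search then takes time $(\nu+1)^{O(\ell)}$.

Consider a phase-$j$ cell $X$. All cells of depth at most $\ell$ below it can be computed in time $d^{O(\ell)}|X|\nu$. A chain of recursive calls uses Step 1 of Search fewer than $g$ times, with at most $(dy_j)^t$ options each time. It uses Step 2 at most once for each interval length $g,g/2,\dots,2$. By (2), the number of calls is at most
$$2^{O(g)}(dy_j)^\ell(2y_j)^{4\ell}\le d^{O(\ell)}2^{\lambda_j+\eta\nu/2}=d^{O(\ell)}|X|\,2^{\eta\nu/2}.$$

For each of the $d^{j\ell}$ sequences of resources, the corresponding phase-$j$ cells partition the items. Also $J\ell\le8\log d$. The total time is therefore
$$2^{O(\log^3d)}n^{1+\eta/2}(\nu+1)^{O(\ell)}.$$
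Finally, $(\nu+1)^{O(\ell)}\le(2\ell/\eta)^{O(\ell)}n^{\eta/2}$, and $(2\ell/\eta)^\ell=2^{O(\log^2d)}$. □

## 3. An approximate binary search algorithm

Let $d\ge4$ and $0\le\eta\le1$. Put
$$\beta=1/\log d,\qquad\bar\eta=\max\{\eta,\beta\},$$
and let $\ell$ be the largest power of two with
$$\ell\le\max\left\{1,\ \frac{\log d}{5000\log(2/\bar\eta)}\right\}.$$
Then $d/\ell=O(\rho(d,\eta))$.

Call resource $h$ *long* if $b_h$ has more than $I^\beta$ bits. Call item $u$ *long* if $D(u)$ contains a long resource. A long item occupies at least $I^\beta/2$ bits of the input, so there are at most $2I^{1-\beta}$ long items. This will pay for the extra exponent in Theorem 2.4, even when $\eta=0$. For the other items we use geometric rounding of weights and residual capacities, an idea from [7].

**Lemma 3.1.** *Let $gt=\ell$ with $g\ge2$. There is a procedure with running time $2^{O(\log^3d)}I(\log I)^{O(1)}$ that, given a set of items, either returns a feasible subset of size $g$ or fails. It succeeds if the given set contains a separated set of $g$ items, none of them long.*

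*Proof.* Consider each frame for which $D=\bigcup_iD_i$ has no long resource. For $h\in D$ define the grid
$$\Gamma_h=\{0\}\cup\{2^k/b_h:\ k=0,1,\dots,\lfloor\log b_h\rfloor\}.$$
For each $\tau\in\prod_{h\in D}\Gamma_h$, we look for items of distinct classes, one fitting each slot, that meet the following bounds. For $h\in D_i$, slot $i$ has the bound $w_h\le1-g\tau_h$, and the other slots have the bound $w_h\le\tau_h$. Any such set is feasible by Lemma 2.1.

A separated set of $g$ items meets the bounds of its own frame for some $\tau$. If $\theta_h<1/b_h$, the other weights on $h$ are zero, and we take $\tau_h=0$. Otherwise we take a grid point in $[\theta_h,2\theta_h]$.

The *signature* of an item in a slot records, for each $h\in D$, the grid points at which the item meets its bound. These points form an initial or final segment of $\Gamma_h$. Since $\beta\ell\le1/4$, the number of signatures per slot and the number of vectors $\tau$ are both at most $(3I^\beta)^\ell\le3^\ell I^{1/4}$.

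For each slot and signature, keep items from $g$ distinct classes, or from all available classes if there are fewer. This preserves the existence of a solution, because its items can be replaced one at a time by kept items. For each $\tau$, solve a bipartite matching problem between slots and classes on the kept items. Once the signatures are computed, this takes time $2^{O(\ell)}I^{1/2}(\log I)^{O(1)}$ per frame. □

We may assume that no class is empty and some profit is positive. Multiply the profits by a power of two so that the largest lies in $[2m,4m)$, and round them down. A solution loses at most $m$, so this costs a factor of at most 2 in the ratio. From now on $c$ and $f^*$ refer to the rounded profits.

Put $\hat w_h(u)=\lceil m\,w_h(u)\rceil/m$. Every feasible set has total $\hat w_h$-weight at most 2 on each resource. These numbers can be computed in near-linear time. Indeed, if $a_h(u)$ is shorter than $b_h$ by more than $\log m+1$ bits, then $\hat w_h(u)$ is $0$ or $1/m$, and otherwise the division costs about the length of $a_h(u)$.

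The following test uses the profit-to-total-weight criterion of [13]. Given a trial value $x>0$, let $\pi=x/(16d)$, and call $u$ *dense* if
$$c(u)\ge4\pi\sum_h\hat w_h(u).$$

**Algorithm Test$(x)$**

**Step 0.** If some item has profit at least $\ell\pi$, return it.

**Step 1.** Start with $A=\emptyset$, and scan the dense items of profit less than $\pi$ in nonincreasing order of profit. Resource $h$ is *crowded* if $\hat w_h(A)>1/2$. Add $u$ to $A$ if its class is unused and $\hat w_h(u)\le c(u)/(8\ell\pi)$ for every crowded $h$. Return $A$ as soon as $c(A)\ge\ell\pi$.

**Step 2.** For each power of two $t$ with $1\le t\le\ell/2$, let $g=\ell/t$, and let $P_t$ be the set of items of profit at least $t\pi$. Apply Lemma 3.1 to $P_t$, and BA$(g,t,\bar\eta)$ to the long items of $P_t$. Return any set found.

**Step 3.** Report failure.

**Theorem 3.2.**

*(i) Any set returned by Test$(x)$ is feasible and has profit at least $\ell x/(16d)$.*

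*(ii) If Test$(x)$ fails, then $f^*<x$.*

*Proof.* (i) Each step returns profit at least $\ell\pi$, and only the feasibility of Step 1 needs checking. Every scanned item has $\hat w_h<1/4$. A resource therefore has load at most $3/4$ when it becomes crowded. Since $c(A)<2\ell\pi$ throughout, later items add at most $1/4$.

(ii) Suppose that $f^*\ge x$ and that Steps 0 and 1 return nothing. Let $O$ be optimal. Its non-dense items have total profit at most $4\pi\cdot2d=x/2$. Its dense items therefore have profit at least $8d\pi$.

We first bound the contribution of the dense items of $O$ with profit below $\pi$. At the end of Step 1 we have $c(A)<\ell\pi$. Hence $\sum_h\hat w_h(A)<\ell/4$, and fewer than $\ell/2$ resources are crowded. The items of $O$ that were accepted, or rejected because of their class, have total profit at most $c(A)$. Those rejected because of a given crowded resource $h$ have total profit at most $8\ell\pi\hat w_h(O)\le16\ell\pi$. The contribution is thus less than $9\ell^2\pi$.

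If $\ell=1$, this accounts for all dense items of $O$, and $9\pi<8d\pi$ is a contradiction. So let $\ell\ge2$. Then $\log d\ge5000\ell$, which gives
$$9\ell^2\le4d\qquad\text{and}\qquad d/\ell^4-\ell\ge\sqrt d.$$
The dense items of $O$ with profit in $[\pi,\ell\pi)$ have total profit at least $4d\pi$, so there are at least $4d/\ell$ of them. For some $t$ considered in Step 2, at least $4d/\ell^2$ have profit in $[t\pi,2t\pi)$. Each of these has $\sum_hw_h(u)<t/2$. With $g=\ell/t$, it follows that $|D(u)|\le t$ and $|L(u)|\le\ell$.

On these items, draw an arc from $u$ to $v\ne u$ if $w_h(v)>\theta_h(u)$ for some $h\in L(u)$. Since $O$ is feasible, each pair $(u,h)$ produces fewer than $2g$ arcs. Every out-degree is therefore at most $2\ell^2-1$. By Turán's theorem, the underlying graph has an independent set $S$ of size at least $d/\ell^4$. This set is separated and lies in $P_t$.

If $g$ members of $S$ are not long, the procedure of Lemma 3.1 succeeds. Otherwise $S$ has at least
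$$d/\ell^4-\ell\ge\sqrt d\ge(2/\bar\eta)^{2250\ell}$$
long members, and BA succeeds by Theorem 2.4. In both cases the test does not fail. □

**Binary Search Algorithm$(\eta)$**

**Step 0.** Let $A$ consist of an item of largest profit $c_{\max}$. Let $i=0$ and $j=\lceil\log m\rceil+1$.

**Step 1.** If $j=i+1$, return $A$. Otherwise let $k=\lfloor(i+j)/2\rfloor$ and run Test$(2^kc_{\max})$.

**Step 2.** If the test returns a set, replace $A$ by it and let $i=k$. Otherwise let $j=k$. Go to Step 1.

**Theorem 3.3.** *For $d\ge4$ and $0\le\eta\le1$, Binary Search Algorithm$(\eta)$ has ratio at most $64d/\ell=O(\rho(d,\eta))$ and running time $2^{O(\log^3d)}I^{1+\eta}(\log I)^{O(1)}$. All implied constants are absolute.*

*Proof.* By Theorem 3.2, the algorithm maintains
$$c(A)\ge\frac{\ell\,2^ic_{\max}}{16d}\qquad\text{and}\qquad f^*<2^jc_{\max}.$$
It ends with $f^*/c(A)<32d/\ell$. The rounding of the profits contributes another factor 2.

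There are $O(\log\log I)$ tests. Each call to BA has at most $2I^{1-\beta}$ items, and
$$(1-\beta)(1+\bar\eta)\le1+\bar\eta-\beta\le1+\eta.$$
The time bound follows from Theorem 2.4(iii) and Lemma 3.1. □

## 4. Matching lower bounds

We use two hypotheses.

**Max-4-SAT hypothesis.** There is no $\varepsilon>0$ for which Max-4-SAT on $N$ variables can be solved in time $O(2^{(1-\varepsilon)N})$. Here clauses are distinct and have at most four literals. This is implied by the usual Max-3-SAT hypothesis; see [14].

**Gap-ETH** (Dinur; Manurangsi and Raghavendra; in the form stated in [7]). There are constants $\Delta$ and $\delta,\varepsilon\in(0,1)$ for which the following task cannot be done in time $O(2^{\delta N})$. Given a 3-CNF formula on $N$ variables, each occurring at most $\Delta$ times, distinguish satisfiable formulas from those in which every assignment satisfies less than a fraction $1-\varepsilon$ of the clauses.

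Both reductions use the gadget below. It combines the large and tiny weights of Chekuri and Khanna [6] with the use of two constraints to test an equality, as in [7]. Exponential weights allow one pair of constraints to compare a class with all the others.

Suppose each class $u$ *knows* a set of *fields*, and each of its items assigns a binary string of prescribed length to each of these fields. A *chain* of class $v$ is a sequence of fields known to $v$. Another class $u$ *sees* the longest prefix of the chain that consists of fields known to $u$.

**Lemma 4.1.** *Suppose there are $m\ge2$ classes and $r$ chains, at least one per class, each of total length at most $k$ bits. There are $2r$ knapsack constraints, with a common capacity and positive weights of $O(2^k\log m)$ bits, that are satisfied by a set of items exactly when the following conditions hold.*

*(i) The set contains at most one item of each class.*

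*(ii) Any two of its items agree on every prefix that the class of one sees in a chain of the class of the other.*

*Proof.* Let $Q=2^k-1$, let $K$ be the least power of two with $K\ge4m$, and let the capacity be $b=K^{Q+1}$.

Consider a chain of class $v$. An item of $v$ gives an integer $\alpha\in[0,Q]$, obtained by concatenating its fields in the chain and appending zeros. An item of another class gives the interval $[\alpha^-,\alpha^+]$ of $k$-bit integers that begin with its values on the prefix it sees. The two items agree on this prefix exactly when $\alpha^-\le\alpha\le\alpha^+$. In the two constraints of the chain, give them the weights
$$\bigl(b-mK^{\alpha},\ b-mK^{Q-\alpha}\bigr)\qquad\text{and}\qquad\bigl(K^{\alpha^-},\ K^{Q-\alpha^+}\bigr),$$
respectively.

Items of $v$ have weights above $b/2$, which enforces (i). If the two items above fit together, then $K^{\alpha^-}\le mK^\alpha$, so $\alpha^-\le\alpha$. Likewise $\alpha\le\alpha^+$, which gives (ii).

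Conversely, assume (i) and (ii). If an item of $v$ is selected, every other selected item uses at most a fraction $1/m$ of the room it leaves. If none is selected, the load is at most $mK^Q<b$. □

Further constraints with all weights equal to 1 can be added to reach exactly $d$ resources. All profits below are 1. By (i), the instances are also instances of the ordinary multidimensional knapsack problem.

**Theorem 4.2.** *Assume the Max-4-SAT hypothesis. There are absolute constants $\kappa,\eta_0>0$ and $d_0$ such that, for every fixed $d\ge d_0$ and $0\le\eta\le\eta_0$, no algorithm for the $d$-dimensional MMKP has both running time $I^{1+\eta+o(1)}$ and ratio $\kappa\rho(d,\eta)$.*

*Proof.* An item will describe most of a truth assignment, and any five compatible items will certify a complete assignment.

*Parameters.* Let $\delta=1/2560$, and put
$$q=\left\lfloor\min\left\{\frac1{8\eta},\sqrt{\log d}\right\}\right\rfloor,\qquad t=\max\left\{20q,\left\lceil\frac{4\log d}{\delta\log q}\right\rceil\right\},\qquad m=\left\lfloor\frac d{2t}\right\rfloor.$$
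Choose $\eta_0$ and $d_0$ so that $q\ge(e/\delta)^2$ and $m\ge5$. We have $t=O(\log d/\log q)$, so $m=\Omega(\rho(d,\eta))$. It suffices to exclude every ratio below $m/4$. In the rest of the proof, constants may depend on $d$ and $q$.

Two random words of $\mathbb Z_q^t$ agree in more than $\delta t$ positions with probability at most
$$(e/(\delta q))^{\delta t}\le q^{-\delta t/2}\le d^{-2}.$$
Hence there are $m$ words that pairwise agree in at most $\delta t$ positions. These words index the classes.

Divide the $N$ variables of a Max-4-SAT instance into $tq$ equal *blocks* $(s,r)$, with $1\le s\le t$ and $r\in\mathbb Z_q$. Class $u$ *misses* the blocks $(s,u_s)$ and knows all the others. For a set $T$ of five classes, let $E_T$ be the set of variables missed by at least two of them. It consists of at most $10\delta t=t/256$ blocks.

*Recovering $E_T$.* We use sparse linear checks in the manner of Gallager [10], but over the integers. Let $G$ be a large constant divisible by 16. After adding dummy variables, divide the variables into groups, each containing $G$ variables from every block. Let $H_0$ be a matrix with $R=tG/16$ rows and one column for each variable of a group. Choose each column independently as a sum of three independent uniformly random unit vectors.

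The set $E_T$ selects at most $R/16$ columns of $H_0$. If they are linearly dependent, take a minimal dependent subset, of size $j$. Every row it touches is touched at least twice, so it touches at most $3j/2$ rows. The probability of dependence is therefore at most
$$\sum_{1\le j\le R/16}\left(\frac{eR}{16j}\right)^je^{3j/2}\left(\frac{3j}{2R}\right)^{3j/2}\le\sum_{1\le j\le R/16}\left(2\sqrt{j/R}\right)^j.$$
The $j$-th term is at most $2^{-j}$ and tends to zero as $G\to\infty$, so the sum tends to zero. The number of sets $T$ does not depend on $G$. We can thus fix $G$ and $H_0$ so that the selected columns are independent for every $T$.

Let $H$ be block diagonal, with one copy of $H_0$ for each group. For each $T$, fix a rational left inverse $H_T^-$ of the submatrix on $E_T$, using the same inverse in every group. Given a vector $z$ indexed by the variables and a vector $\sigma$ indexed by the rows of $H$, define $\hat z^T$ to equal $z$ on the complement $\overline{E_T}$, and put
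$$\hat z^T_{E_T}=H_T^-\bigl(\sigma-H_{\overline{E_T}}\,z_{\overline{E_T}}\bigr).$$
This vector is linear in $\sigma$ and $z_{\overline{E_T}}$. It equals $z$ when $\sigma=Hz$.

*Views.* For $z\in\{0,1\}^N$, the *view* of class $u$ consists of the blocks of $z$ that $u$ knows, together with $\sigma=Hz$. Within a group, the missed variables contribute to $\sigma$ a nonnegative integer vector with $R$ entries and sum at most $3tG=48R$. The number of such vectors is
$$\binom{49R}{R}\le(49e)^R\le2^{8R}=2^{tG/2}.$$
Each class misses $N/q$ variables, so it has at most $2^{(1-1/(2q))N}$ views. The views can be listed without repetition, group by group.

*Local tests.* Let $P$ be the multilinear polynomial, of degree at most four, that counts satisfied clauses. We wish to decide whether $P(z)\ge p$ for some Boolean $z$, for a given integer $p$. For each $T$ define
$$F_1^T=P(\hat z^T),\qquad F_2^T=\sum_i\bigl((\hat z_i^T)^2-\hat z_i^T\bigr)^2.$$
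These are polynomials of degree at most four in $\sigma$ and $z_{\overline{E_T}}$. Each variable outside $E_T$ is missed by at most one member of $T$. Every monomial can therefore be evaluated by one of the five members, as in the protocol of Håstad and Goldmann [12]. Hence
$$F_k^T=\sum_{u\in T}F_{k,u}^T\qquad(k=1,2),$$
where $F_{k,u}^T$ depends only on the view of $u$.

On views, the functions $F_{k,u}^T$ take rational values with bounded denominators and magnitude $N^{O(1)}$. There are a constant number of these functions. Enumerate all $N^{O(1)}$ ways to prescribe their values so that, for every $T$, the values for $k=1$ sum to at least $p$ and those for $k=2$ sum to zero. For each prescription, build an instance in which the items of class $u$ are its views that give the prescribed values.

*Constraints.* Encode $\sigma$ in unary with separators, padded to $4N$ bits, and cut it into $t$ equal fields known to every class. For each class $v$ and each $s$, form a chain consisting of the $s$-th of these fields followed by the blocks
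$$(s,v_s+1),\ (s,v_s+2),\ \dots,\ (s,v_s-1).$$
Each chain has at most $5N/t$ bits. Apply Lemma 4.1, which uses $2tm\le d$ constraints.

If $u_s=v_s$, class $u$ sees this entire chain. Otherwise it sees the blocks on the cyclic interval from $v_s$ to $u_s$, endpoints excluded, and $v$ sees the complementary interval in the chain of $u$. Thus any two compatible items agree on $\sigma$ and on every block that both know.

*The gap.* Suppose $P(z)\ge p$ for a Boolean $z$. For the prescription given by $z$, its $m$ views form a feasible set.

Conversely, suppose some instance has five compatible items, from a set $T$ of classes. They determine common values of $\sigma$ and $z_{\overline{E_T}}$, at which $F_2^T=0$ and $F_1^T\ge p$. Then $\hat z^T$ is Boolean and satisfies at least $p$ clauses. So if no such assignment exists, every instance has optimum at most 4. An algorithm with ratio below $m/4$ distinguishes the two cases.

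*Running time.* Since $t\ge20q$, each instance has length
$$I=O\bigl(2^{(1-1/(2q))N}\,2^{5N/t}\bigr)=O\bigl(2^{(1-1/(4q))N}\bigr),$$
and it can be written within a factor $N^{O(1)}$ of this bound. Since $\eta\le1/(8q)$, we have $(1-1/(4q))(1+\eta)<1-1/(8q)$. Trying all $p$ and all prescriptions therefore solves Max-4-SAT in time $O(2^{(1-1/(8q))N})$, contrary to the hypothesis. □

For larger exponents we let each class know a small random part of the assignment. Chalermsook *et al.* [5] use a similar sampling for the clique problem.

**Theorem 4.3.** *Assume Gap-ETH. For every $C\ge1$ there are $\kappa_C>0$ and $d_C$ such that, for every fixed $d\ge d_C$, no algorithm for the $d$-dimensional MMKP has both running time $O(I^C)$ and ratio $\kappa_C\,d/\log d$.*

*Proof.* Let $\Delta,\delta,\varepsilon$ be the constants of Gap-ETH. Put $p=\delta/(4C)$, and choose an integer $r$ with $(1-p^3)^r\le\varepsilon/2$. Let $t=\lceil C'\log d\rceil$ and $m=\lfloor d/(2t)\rfloor$, where $C'\ge1/p$ is a sufficiently large constant independent of $d$.

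Take a formula with $M$ clauses and delete its unused variables. Add fewer than $t$ dummy variables so that the resulting $N$ variables form $t$ equal blocks. For large $N$ we have $M\ge N/4$. Each block thus meets at most $4\Delta M/t$ clauses.

Let each of $m$ classes know each block independently with probability $p$. A class *covers* a clause if it knows all variables of the clause. For a fixed set of $r$ classes, the expected number of clauses covered by none of them is at most $\varepsilon M/2$. By McDiarmid's inequality, applied to the $t$ blocks, this number exceeds $\varepsilon M$ with probability at most $\exp(-\varepsilon^2t/(32\Delta^2))$. A given class knows no block, or more than $2pt$ blocks, with probability at most $2e^{-pt/3}$.

There are at most $d^r$ sets of $r$ classes. For large $C'$, some outcome therefore avoids all these events. Since $m$ and $t$ are constants, we can find one by exhaustive search in polynomial time.

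The items of a class are the assignments to its known blocks that satisfy all clauses it covers. For each class and each block it knows, form a chain consisting of that block alone. Lemma 4.1 gives at most $d$ constraints, and the instance has length
$$I=O(2^{2pN+N/t})=O(2^{3pN}).$$

If the formula is satisfiable, the optimum is $m$. On the other hand, any $r$ compatible items agree on their common blocks, so they extend to an assignment satisfying at least $(1-\varepsilon)M$ clauses. In the negative case the optimum is thus less than $r$.

An algorithm with ratio at most $m/r=\Omega_C(d/\log d)$ and running time $O(I^C)$ would distinguish the two cases in time $2^{3pCN}N^{O(1)}=O(2^{\delta N})$. This contradicts Gap-ETH. □

For $\eta_0\le\eta\le1$ we have $\rho(d,\eta)=\Theta(d/\log d)$, so Theorem 4.3 with $C=3$ covers the range left by Theorem 4.2. Under the two hypotheses, Theorem 3.3 is therefore optimal up to an absolute constant factor in the ratio, for all $0\le\eta\le1$ and all large $d$.
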